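# The critical sample size of the symmetrized semicovariance matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Because the semicovariance matrix depends on the portfolio weights, it is often replaced by an exogenous matrix computed one pair of assets at a time. The symmetrized matrix of Cumova and Nawrocki has been reported to break down when the number of assets $N$ is still far below the number of observations $T$. We ask how many observations it needs. Suppose that returns are centrally symmetric, have bounded eighth moments, and have a correlation matrix bounded away from singularity. Then the smallest eigenvalue of the matrix, relative to the true semivariance, is $1-\sqrt{T^*/T}+O_p(N^{3/4}/\sqrt T)$ for an explicit critical sample size $T^*$. In a broad class of symmetric factor models $T^*\sim\kappa N^2$ with $\kappa>0$, so positive definiteness is lost at a sharp threshold of order $\sqrt T$ assets. We derive the out-of-sample efficiency of the resulting portfolio on both sides of this threshold. Changing the pairwise formula does not help. In one Gaussian market with known means, every unbiased matrix of pairwise averages has a negative eigenvalue with high probability when $T\to\infty$ and $T=o(N^2)$, unless its off-diagonal entries are half the sample covariances.

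**Keywords** Semivariance · Semicovariance matrix · Positive definiteness · Factor models · Portfolio optimization

**JEL Classification** G11 · C13

## 1 Introduction

Investors who regard only shortfalls as risk are led to the semivariance of Markowitz (1959). It is a quadratic form in the weights, but its matrix changes with the weights. A long line of work therefore looks for a fixed matrix to use in its place.

The cosemivariance of Hogan and Warren (1974) gives an asymmetric matrix. Cumova and Nawrocki (2011) symmetrize it so that mean-variance formulas apply. Estrada (2008) uses products of individual shortfalls. His matrix is positive semidefinite but biased, whereas the Cumova–Nawrocki (CN) matrix is exact in the population for centrally symmetric returns.

Ferrari et al. (2024) compare these proposals with a smoothed endogenous estimator. They find that the CN matrix becomes nearly singular and produces extreme weights in samples of ordinary size. This happens with 70 assets and 240 observations, and with at most 160 assets and 1260 observations. The sample covariance matrix works well in both cases.

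That pairwise estimators can be indefinite has long been known (Devlin et al., 1975). Instability thresholds for downside risk portfolios have also been computed, at fixed values of $N/T$ (Varga-Haszonits & Kondor, 2008). We know of no result that locates the sample size at which an exogenous semicovariance matrix fails.

In this work we show that the relevant ratio is often $N^2/T$. A long–short portfolio can hedge the common factors in returns while remaining exposed to common factors in *absolute* returns. The CN matrix multiplies this large exposure by the sampling noise in all $N$ assets. Matrix concentration inequalities (Tropp, 2016) bound such a product from above. We determine its exact size, its effect on the portfolio, and the class of pairwise formulas that can avoid it.

Section 2 derives the critical sample size and treats factor models and general pairwise matrices. Section 3 turns to portfolio selection, Sect. 4 gives examples, and Sect. 5 concludes. All proofs are in Appendix A.

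## 2 Methodology

### 2.1 Background and setup

Let $X\in\mathbb R^N$ be a return vector with mean $\eta$ and nonsingular covariance matrix $\Sigma$. Short sales are allowed. With the mean as benchmark, the semivariance of a portfolio $w$ is
$$\sigma_s^2(w)=E\big[\min\{w^\top(X-\eta),0\}^2\big].$$
We observe independent copies $X_1,\dots,X_T$ and put $\tilde X_t=X_t-\bar X$. Minima and absolute values of vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. The CN matrix is
$$\hat C=\frac1{2T}\sum_{t=1}^T\Big\{\min(\tilde X_t,0)\tilde X_t^\top+\tilde X_t\min(\tilde X_t,0)^\top\Big\}.\tag{1}$$
If $\hat\Sigma$ is the sample covariance matrix with divisor $T$, then
$$2\hat C=\hat\Sigma-\frac1{2T}\sum_{t=1}^T\Big\{|\tilde X_t|\tilde X_t^\top+\tilde X_t|\tilde X_t|^\top\Big\}.\tag{2}$$
For $T\le N$ some $w\neq0$ is orthogonal to every $\tilde X_t$, so $\hat C$ is not positive definite.

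Define the standardized returns and absolute returns by
$$Z=\Sigma^{-1/2}(X-\eta),\qquad A=\Sigma^{-1/2}\big(|X-\eta|-E|X-\eta|\big).$$
We let $N\to\infty$ and use two assumptions, in which $K$ does not depend on $N$.

**(A1)** The vectors $X-\eta$ and $\eta-X$ have the same distribution.

**(A2)** The smallest eigenvalue of the correlation matrix is at least $1/K$, and $E(u^\top Z)^8\le K$ for all unit vectors $u$.

Under (A1), $\sigma_s^2(w)=w^\top\Sigma w/2$ and the population version of (1) is $\Sigma/2$. Any failure is then due to sampling alone. Assumption (A2) places no bound on the largest eigenvalue of the correlation matrix.

### 2.2 The critical sample size

Let
$$\Omega=\tfrac14E\big[\|Z\|^2AA^\top\big],\qquad T^*=\|\Omega\|.\tag{3}$$
The number $T^*$ is large when some combination of absolute returns is much more variable than the same combination of returns.

**Proposition 2.1** *Assume (A1), (A2) and $T\ge N$, and let $\delta=N^{3/4}/\sqrt T$. Then*
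$$\min_{w\ne0}\frac{w^\top\hat Cw}{\sigma_s^2(w)}=1-\sqrt{\frac{T^*}{T}}+O_p(\delta),\qquad
\max_{w\ne0}\frac{w^\top\hat Cw}{\sigma_s^2(w)}=1+\sqrt{\frac{T^*}{T}}+O_p(\delta).\tag{4}$$
*If $X$ is Gaussian, (4) also holds with $\delta=(\log T)^c\sqrt{N/T}$, where $c$ is an absolute constant.*

*Suppose further that $T^*/N^{3/2}\to\infty$, or that $X$ is Gaussian and $T^*\ge N^{1+b}$ for some fixed $b>0$. Then, for every $\epsilon>0$,*
$$P(\hat C\text{ is positive definite})\to\begin{cases}1,&T\ge(1+\epsilon)T^*,\\0,&T\le(1-\epsilon)T^*.\end{cases}\tag{5}$$

Up to logarithms, the Gaussian error term is the error of the sample covariance matrix itself. Formula (4) is also informative above the threshold. Under the conditions of (5), with $4T^*$ observations the matrix is positive definite, but it still reports half the true semivariance for some portfolio.

### 2.3 Factor models

Consider $r\ge0$ common factors $F$ and a common volatility $s>0$. The return on asset $i$ is
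$$\eta_i+\sigma_i(\beta_i^\top F+s\,\varepsilon_i),\qquad\sigma_i>0.\tag{6}$$
The $\varepsilon_i$ are independent standard normal variables, independent of $(F,s)$. The distribution of $(F,s)$ is fixed and has finite eighth moments, with $EF=0$, $\operatorname{cov}(F)=I$ and $Es^2=1$. The loadings $\beta_i$ lie in a fixed compact set. Their empirical distribution converges to a law $\mu$ for which $\int\beta\beta^\top d\mu$ is nonsingular.

Write $m(x,y)=E|x+y\varepsilon_1|$ and $g(\beta)=m(\beta^\top F,s)-E\,m(\beta^\top F,s)$. Define
$$\kappa=\frac14\sup\Big\{E\Big[s^2\Big(\int g\,u\,d\mu\Big)^2\Big]:\ \int u^2d\mu\le1,\ \int\beta\,u\,d\mu=0\Big\}.\tag{7}$$
The functions $u$ represent diversified portfolios with no factor exposure.

**Proposition 2.2** *In model (6), suppose that $(F,s)$ and $(-F,s)$ have the same distribution. Then (A1) and (A2) hold, and $T^*/N^2\to\kappa$. Moreover, $\kappa>0$ in each of the following cases:*

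*(i) $r=0$ and $s$ is not constant;*

*(ii) $r\ge1$, $F$ has a conditional density given $s$, and the support of $\mu$ has more than $r$ points, all with positive first coordinate.*

In these cases the CN matrix can accommodate $(1+o(1))\sqrt{T/\kappa}$ assets. A Gaussian one-factor market with two different positive loadings is already an example. In contrast, the proof gives $T^*=O(N)$ when $s=1$ and all loadings are equal. Experiments with independent or equicorrelated Gaussian returns therefore miss the effect.

With skewed factors, even unlimited data may not suffice. Let $\alpha(\beta)=E[m(\beta^\top F,s)F]$.

**Proposition 2.3** *In model (6), suppose that $\alpha$ is not $\mu$-almost everywhere equal to a linear function. Then the population CN matrix has a negative eigenvalue for all sufficiently large $N$.*

The condition holds, for instance, if $r=1$, $s=1$, $F$ is bounded with $EF^3\ne0$, and $\mu$ has infinite support. Indeed, $\alpha$ is then entire with $\alpha''(0)\ne0$.

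### 2.4 Other pairwise matrices

One may hope that another formula avoids the problem. Consider the Gaussian market with $N=2n$ assets and returns
$$X_{it}=\beta_iF_t+\varepsilon_{it},\qquad\beta_i=1\ \ (i\le n),\qquad\beta_i=2\ \ (i>n),\tag{8}$$
where all $F_t$ and $\varepsilon_{it}$ are independent standard normal variables. The means are known to be zero. For a symmetric measurable function $k$ of polynomial growth, let
$$(\hat C_k)_{ij}=\frac1T\sum_{t=1}^Tk(X_{it},X_{jt}).$$
This class includes the known-mean versions of the CN and Estrada matrices. It also includes alternatives such as $k(x,y)=xy\,I(x+y<0)$.

**Proposition 2.4** *In market (8), suppose that $k$ is not almost everywhere equal to a multiple of $xy$. Let $T\to\infty$ with $T=o(N^2)$. Then:*

*(i) $\max_{w\ne0}|w^\top\hat C_kw|/\sigma_s^2(w)\to\infty$ in probability;*

*(ii) if $\max_{w\ne0}|w^\top E[\hat C_k]w|/\sigma_s^2(w)$ is bounded in $N$, as it is for an unbiased matrix, then $\hat C_k$ has a negative eigenvalue with probability tending to one.*

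Thus a pairwise formula that distinguishes losses from gains is either biased by an unbounded factor or needs order $N^2$ observations. The endogenous matrices of Ferrari et al. (2024) fall outside this class. They give each period one weight shared by all assets, which makes them positive semidefinite by construction.

## 3 Optimal portfolio selection

The CN portfolio is $\hat w=\hat C^{-1}\mathbf 1/(\mathbf 1^\top\hat C^{-1}\mathbf 1)$. This formula still returns weights when $\hat C$ is indefinite, so we study it on both sides of the threshold.

Let $w^*$ minimize $\sigma_s^2$ under the budget constraint. The efficiency of $\hat w$ is $\sigma_s^2(w^*)/\sigma_s^2(\hat w)$, taken to be zero if $\hat w$ is undefined. Put
$$Q=\Omega/T,\qquad a=\Sigma^{-1/2}\mathbf 1/\|\Sigma^{-1/2}\mathbf 1\|.$$

**Proposition 3.1** *Assume (A1), (A2) and $\delta\to0$, with either choice of $\delta$ allowed by Proposition 2.1. Suppose that the eigenvalues of $Q$ are bounded and stay away from one. With probability tending to one, $\hat C$ is invertible and has as many negative eigenvalues as $Q$ has eigenvalues above one. Moreover,*
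$$\frac{\sigma_s^2(w^*)}{\sigma_s^2(\hat w)}=\frac{\{a^\top(I-Q)^{-1}a\}^2}{a^\top(I+Q)(I-Q)^{-2}a}+o_p(1).\tag{9}$$

In the same regime the sample minimum variance portfolio has efficiency tending to one, by (12) below. The numerator of (9) can vanish once $T<T^*$. At such sample sizes the relative risk of the CN portfolio diverges.

## 4 Examples

For uncorrelated assets with a common volatility ($r=0$), formula (7) gives
$$\kappa=\frac1{2\pi}E\big[s^2(s-Es)^2\big].$$
For multivariate Laplace returns $s^2$ is standard exponential, and $\kappa=1/\pi-1/4$. The threshold is then $N\approx3.8\sqrt T$.

When $r=0$, (16) below shows that $\Omega=\kappa N\mathbf 1\mathbf 1^\top+o(N^2)$ in operator norm. Suppose that $\kappa N^2/T\to q\in[0,\infty)\setminus\{1\}$ and $(\sum_i\sigma_i^{-1})^2/(N\sum_i\sigma_i^{-2})\to p$. The efficiency (9) converges to
$$\frac{\{1-(1-p)q\}^2}{(1-p)(1-q)^2+p(1+q)}.$$
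With equal volatilities this is $1/(1+q)$. For $0<p<1$ it vanishes at $q=1/(1-p)$.

The constant varies considerably between markets. For standard normal variables with correlation $\rho$, the covariance of their absolute values is $\frac2\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho-1)$. In market (8) this gives
$$\kappa=\tfrac1{40}\operatorname{var}\{2m(F,1)-m(2F,1)\}\approx0.0017,$$
or $N\approx24\sqrt T$. With so small a constant, $\kappa N^2$ exceeds $N$ only beyond about 600 assets.

In Ferrari et al. (2024, Tables 2 and 6), the out-of-sample standard deviation of the CN portfolio is 1.1 and 1.2 times that of the minimum variance portfolio at $(N,T)=(48,240)$ and $(17,80)$. The factor exceeds 20 at $(70,240)$ and $(30,80)$. The corresponding values of $N/\sqrt T$ are 3.1, 1.9, 4.5 and 3.4. Their resampling experiment fails with $N/T\le0.13$, below the ratio in both successful cases, while $N/\sqrt T$ reaches 4.5. These figures are compatible with a square-root law. They do not test it, since the data sets differ and $N$ is moderate.

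## 5 Conclusions

For symmetric returns satisfying (A2), the sample size needed by the CN matrix is governed by the dependence among absolute returns. In the factor models of Proposition 2.2(i)–(ii) it is asymptotic to $\kappa N^2$. In market (8), no unbiased pairwise formula improves on this order unless it reduces to the covariance off the diagonal.

We have not determined the threshold when $T^*$ is of order $N$, where the error of $\hat\Sigma$ matters as well. Our results also use short positions, so long-only portfolios require a separate analysis.

## Appendix A: Proof of Propositions

We take $\eta=0$. The symbol $\lesssim$ hides constants that do not depend on $N$ or $T$, and $\|\cdot\|_F$ is the Frobenius norm.

**Lemma A.1** *Let $(M_t,L_t)$ be independent, identically distributed pairs of mean-zero random matrices. Suppose that $\|EM_1^\top M_1\|\lesssim N$ and $E\|M_1\|_F^4+E\|L_1\|_F^4\lesssim N^4$. Then their sample means satisfy*
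$$E\big\|\bar M\bar L-T^{-1}E[M_1L_1]\big\|_F^2\lesssim N^4/T^3+N^3/T^2.$$

*Proof.* Expand $\bar M\bar L=T^{-2}\sum_{t,t'}M_tL_{t'}$. After centering, the terms with $t=t'$ have total second moment at most $T^{-3}E\|M_1L_1\|_F^2\lesssim N^4/T^3$. Two of the remaining terms are orthogonal unless they have the same unordered pair of indices. Their total second moment is therefore at most $2T^{-2}E\|M_1L_2\|_F^2$. Finally,
$$E\|M_1L_2\|_F^2=\operatorname{tr}\big(E[M_1^\top M_1]\,E[L_1L_1^\top]\big)\lesssim N\cdot N^2.\qquad\square$$

**Lemma A.2** *Let $U$ be a square matrix, $q\ge0$ and $\delta>0$. Suppose that $\|U^2\|$ and $\big|\|U\|^2-q\big|$ are at most $e=\delta(\sqrt q+\delta)$. Then $|\lambda_{\max}(U+U^\top)-\sqrt q|\lesssim\delta$.*

*Proof.* Put $\rho=\|U\|$ and $S=U+U^\top$. If $\sqrt q\le4\delta$, then $\rho\lesssim\delta$ and the claim is immediate. Otherwise $e\le5q/16$, so $e\le\rho^2/2$, $e/\rho\lesssim\delta$ and $|\rho-\sqrt q|\lesssim\delta$.

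Choose unit vectors with $Uy=\rho x$ and $U^\top x=\rho y$. Then $\|Ux\|$ and $\|U^\top y\|$ are at most $e/\rho$. Hence $|x^\top y|\le e/\rho^2\le1/2$ and $\|x+y\|\ge1$. Since
$$S(x+y)=\rho(x+y)+Ux+U^\top y,$$
$S$ has an eigenvalue within $2e/\rho$ of $\rho$.

For the upper bound let $G=[U,\ U^\top]$. The diagonal blocks of $G^\top G$ have norm $\rho^2$, and its off-diagonal blocks have norm at most $e$. As $S^2=GG^\top+U^2+(U^\top)^2$, we obtain $\|S\|^2\le\rho^2+3e$. $\square$

### Proof of Proposition 2.1

Let $\gamma=N/T\le1$ and $q=T^*/T$. Write $(Z_t,A_t)$ for the observed copies of $(Z,A)$, and set
$$H=2\Sigma^{-1/2}\hat C\Sigma^{-1/2},\qquad U=\frac1{2T}\sum_tA_tZ_t^\top,\qquad J=\frac1T\sum_tZ_tZ_t^\top.$$
The ratios in (4) are the extreme eigenvalues of $H$. We shall prove that
$$\|UU^\top-Q\|+\|U^2\|=O_p\big(\delta(\sqrt q+\delta)\big),\qquad\|H-(I-U-U^\top)\|=O_p(\delta).\tag{10}$$
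Lemma A.2, applied to $U$ and $-U$, then gives (4).

*Moments.* Let $D$ be the diagonal matrix of standard deviations. By (A2), $\|\Sigma^{-1/2}D\|^2\le K$. The Minkowski and Cauchy–Schwarz inequalities give
$$E\|Z\|^8+E\|A\|^8\lesssim N^4,\qquad\big\|E[(\|A\|^2+\|Z\|^2)ZZ^\top]\big\|\lesssim N.\tag{11}$$
In particular $T^*\lesssim N^2$. By (A1), $E[AZ^\top]=0$.

*The general case.* Apply Lemma A.1 with $M_t=A_tZ_t^\top$. The choice $L_t=M_t^\top$ gives $\|UU^\top-Q\|=O_p(N^{3/2}/T)$. The choice $L_t=M_t$ gives the same bound for $\|U^2\|$, because
$$\|E[M_1^2]\|\le\sup_{\|u\|=1}E\big[\|A\|^2\|Z\|\,|u^\top Z|\big]\lesssim N^{3/2}.$$
Since $N^{3/2}/T=\delta^2$, this is the first bound in (10). Taking $M_t=L_t=Z_tZ_t^\top-I$ gives $\|(J-I)^2\|=O_p(\delta^2)$, that is,
$$\|J-I\|=O_p(\delta).\tag{12}$$

*The Gaussian case.* Here (12) follows from the standard bound $\|J-I\|=O_p(\sqrt\gamma)$ (Vershynin, 2018, Theorem 4.6.1). Write $\lessapprox$ for an inequality up to a constant and a fixed power of $\log T$, and put $\bar q=q+\gamma$.

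We use the main theorem of Tropp (2016) in the following form. For independent, identically distributed $N\times N$ matrices,
$$E\|\bar M-EM_1\|^2\lesssim\frac{\log N}{T}\max\big\{\|EM_1M_1^\top\|,\|EM_1^\top M_1\|\big\}+\frac{\log^2N}{T^2}E\max_t\|M_t\|^2.\tag{13}$$

Since $P(\|Z\|^2<N/2)\le e^{-N/16}$, (3) and (11) imply $\|EAA^\top\|\lesssim T^*/N+1=\bar q/\gamma$. Suppose that $\xi\ge0$ is a function of $X$ whose $L^p$ norms are at most $\theta$ times a fixed polynomial in $p$. Then $\xi\lessapprox\theta$ outside an event of probability $T^{-4}$. Hölder's inequality on that event, and the moment bound with $p$ of order $\log T$, give respectively
$$\|E[\xi AA^\top]\|\lessapprox\theta\bar q/\gamma,\qquad E\max_t\xi_t\lessapprox\theta.\tag{14}$$
For a fixed matrix $B$, the $L^p$ norms of $\|BZ\|$ and $\|A\|$ are $O(\sqrt p\,\|B\|_F)$ and $O(\sqrt{pN})$. Thus (14) applies to products of these variables.

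Taking $M_t=A_t(BZ_t)^\top$ in (13), and using (11) and (14), we get
$$E\|UB^\top\|^2\lessapprox\bar q\,\|B\|_F^2/N+\gamma\|B\|^2.\tag{15}$$
With $B=I$ this gives $E\|U\|^2\lessapprox\bar q$. Also $E\|U\|_F^2\lesssim N\gamma$. If $U'$ is an independent copy of $U$, conditioning on $U'$ in (15) yields
$$E\|UU'^\top\|^2+E\|UU'\|^2\lessapprox\gamma\bar q.$$

We now use the standard decoupling argument (Vershynin, 2018, Sect. 6.1). For a uniformly random subset $\mathcal I$ of the periods,
$$\sum_{t\ne t'}M_tL_{t'}=4E_{\mathcal I}\Big(\sum_{t\in\mathcal I}M_t\Big)\Big(\sum_{t\notin\mathcal I}L_t\Big).$$
Given $\mathcal I$, the two factors are independent. Completing each to a full sum with independent mean-zero terms cannot decrease the expected norm, by Jensen's inequality. Hence the terms with $t\ne t'$ in $UU^\top$, and those in $U^2$, have sums of expected norm $\lessapprox\sqrt{\gamma\bar q}$.

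The remaining parts of $UU^\top$ and $U^2$ are
$$R_1=\frac1{4T^2}\sum_t\|Z_t\|^2A_tA_t^\top,\qquad R_2=\frac1{4T^2}\sum_t(Z_t^\top A_t)A_tZ_t^\top.$$
By (13) and (14), $E\|R_1-Q\|^2\lessapprox\gamma^2\bar q+\gamma^4\lesssim\gamma^2\bar q$. By the Cauchy–Schwarz inequality,
$$\|R_2\|\le\frac1{2\sqrt T}\max_t\|A_t\|\,\|R_1\|^{1/2}\|J\|^{1/2},$$
which is $\lessapprox\sqrt{\gamma\bar q}$ in probability. As $\sqrt{\gamma\bar q}\le\sqrt\gamma(\sqrt q+\sqrt\gamma)$, the first bound in (10) follows.

*Centering.* In both cases let $e_t=\Sigma^{-1/2}(|\tilde X_t|-|X_t|)$. Then $\max_t\|e_t\|\le\sqrt K\|D^{-1}\bar X\|=O_p(\sqrt\gamma)$. Since $\sum_t(Z_t-\bar Z)=0$, identity (2) reads
$$H=J-\bar Z\bar Z^\top-V-V^\top,\qquad V=U-\tfrac12\bar A\bar Z^\top+\frac1{2T}\sum_te_t(Z_t-\bar Z)^\top.$$
Both $\|\bar A\|$ and $\|\bar Z\|$ are $O_p(\sqrt\gamma)$. The last term has norm at most $\max_t\|e_t\|\,\|J\|^{1/2}$. This is $O_p(\delta)$ by (12) and $\sqrt\gamma\lesssim\min(1,\delta)$. The proof of (10) is complete.

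*The threshold.* Under the further assumptions, $\delta\to0$ when $T\ge(1+\epsilon)T^*$, and $\delta=o(\sqrt q)$ when $N\le T\le(1-\epsilon)T^*$. In the Gaussian case the latter uses $T^*\lesssim N^2$. Thus (4) implies (5). $\square$

### Proof of Proposition 2.2

Rescaling the assets changes neither $T^*$ nor the assumptions, so take $\sigma_i=1$. Let $B$ have rows $\beta_i^\top$, so that $\Sigma=I+BB^\top$. Assumption (A1) is clear. The eigenvalue bound in (A2) holds because $\Sigma\succeq I$ and the variances are bounded. The moment bound follows from $w^\top X=(B^\top w)^\top F+s\,w^\top\varepsilon$, whose variance is $\|B^\top w\|^2+\|w\|^2$.

Let $\Pi$ be the orthogonal projection onto the kernel of $B^\top$. Since $B^\top B/N$ has a nonsingular limit, $\|\Sigma^{-1/2}-\Pi\|\lesssim N^{-1/2}$. Moreover $\|\Sigma^{-1/2}BF\|\le\|F\|$ and $\|\Pi\varepsilon\|\le\|\Sigma^{-1/2}\varepsilon\|\le\|\varepsilon\|$. Hence $\|Z\|/\sqrt N\to s$ in $L^4$.

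Write $|X|-E|X|=\mathbf g+\zeta$, where $\mathbf g=(g(\beta_i))_i$. Given $(F,s)$, the entries of $\zeta$ are independent and centered, with fourth moments $O(s^4)$. Also $E\|\mathbf g\|^4\lesssim N^2$. It follows that $v^\top A-v^\top\Pi\mathbf g$ is bounded in $L^4$, uniformly over unit vectors $v$. By Hölder's inequality,
$$2\sqrt{v^\top\Omega v}=\sqrt N\,\big\|s\,v^\top\Pi\mathbf g\big\|_{L^2}+o(N)\tag{16}$$
uniformly in $v$. If $s=1$ and all loadings are equal, then $\Pi\mathbf g=0$, and the $L^4$ bound gives $T^*=O(N)$.

For a random variable $\xi$ with $E\xi^2\le1$, put $g_\xi(\beta)=E[\xi s\,g(\beta)]$. Let $\mu_N$ be the empirical distribution of the loadings and $\mathcal L$ the space of linear functions. By duality,
$$\sup_{\|v\|=1}N^{-1/2}\big\|s\,v^\top\Pi\mathbf g\big\|_{L^2}=\sup_\xi\operatorname{dist}_{L^2(\mu_N)}(g_\xi,\mathcal L).$$
The squared distance is a continuous function of $\int g_\xi^2\,d\mu_N$, $\int\beta g_\xi\,d\mu_N$ and $\int\beta\beta^\top d\mu_N$. The functions $g_\xi$ are uniformly bounded and uniformly Lipschitz, so these integrals converge uniformly in $\xi$. The same duality for $\mu$ identifies the limit of the supremum as $2\sqrt\kappa$. Therefore $T^*/N^2\to\kappa$.

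In case (i), $g=\sqrt{2/\pi}\,(s-Es)$, so $\kappa>0$.

In case (ii), choose a nonzero $u\in L^2(\mu)$ orthogonal to $\mathcal L$, and suppose that $\kappa=0$. Then for some $y>0$ the entire function $f\mapsto\int m(\beta^\top f,y)u\,d\mu$ is constant on a set of positive measure, hence everywhere. The second derivative of $m(\cdot,y)$ is twice a centered normal density, and all its even Taylor coefficients are nonzero. Thus
$$\int(\beta^\top f)^{2j}u\,d\mu=0\qquad\text{for all }f\text{ and all }j\ge1.$$
So $u$ is orthogonal to all even polynomials without constant term. These form an algebra which, on the support of $\mu$, separates points and has no common zero. By the Stone–Weierstrass theorem $u=0$, a contradiction. $\square$

### Proof of Proposition 2.3

Again take $\sigma_i=1$, and let $C$ be the population matrix. For a continuous function $f$, set $w_i=f(\beta_i)/N$ and $b_f=\int\beta f\,d\mu$. In $L^2$, $w^\top X\to b_f^\top F$ and $w^\top|X|\to\int m(\beta^\top F,s)f\,d\mu$. The population version of (2) gives
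$$2w^\top Cw\to\|b_f\|^2-b_f^\top\int\alpha f\,d\mu.$$
Take a coordinate of $\alpha$ that is not in $\mathcal L$, and let $u$ be its residual after projection onto $\mathcal L$ in $L^2(\mu)$. Then $u$ is continuous, $b_u=0$, and $d=\int\alpha u\,d\mu\ne0$. Choose $\ell\in\mathcal L$ with $b_\ell=d$. For $f=u+\tau\ell$ the limit is $-\tau\|d\|^2+O(\tau^2)$, which is negative for small $\tau>0$. $\square$

### Proof of Proposition 2.4

Let $v=(2,\dots,2,-1,\dots,-1)^\top/\sqrt{5n}$. Let $\Pi$ now be the projection onto vectors that sum to zero within each half of the market. Both $v$ and the range of $\Pi$ are orthogonal to $\beta$, and $\sigma_s^2(w)=\|w\|^2/2$ on $\beta^\perp$. Define
$$\bar k(x,y)=Ek(x,y+\varepsilon_1),\qquad\psi(x,f)=2\bar k(x,f)-\bar k(x,2f),$$
$$\tau^2=E\{\psi(F+\varepsilon_1,F)-\psi(F+\varepsilon_2,F)\}^2.$$

*The case $\tau=0$.* There is an $x_0$ such that, for almost every $x$, the smooth function $h=\bar k(x,\cdot)-\bar k(x_0,\cdot)$ satisfies $h(2y)=2h(y)$. Then $h(y)=\lim_j2^jh(2^{-j}y)=h'(0)y$. Gaussian smoothing is injective on functions of polynomial growth, so for some function $\chi$,
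$$k(x,y)=k(x_0,y)+\chi(x)y\quad\text{almost everywhere}.$$
By symmetry this also equals $k(x_0,x)+\chi(y)x$. Subtracting the resulting identities at two typical values of $y$ shows that $\chi$ is affine. Thus $k(x,y)$ is a multiple of $xy$ plus a function of $y$, and symmetry forces that function to be constant.

We have $k=c_0+c_1xy$ almost everywhere, and $c_0\ne0$ by assumption. Then $v^\top\hat C_kv=c_0n/5+O_p(1)$, with expectation $c_0n/5+O(1)$. So (i) holds and the hypothesis of (ii) fails.

*The case $\tau>0$.* Put $\omega=N/\sqrt T\to\infty$ and $G_t=(k(X_{it},X_{jt}))_{ij}$, so that $E\|G_t\|_F^4\lesssim N^4$. Dropping the time index,
$$E\big[(Gv)_1-(Gv)_2\mid F,\varepsilon_1,\varepsilon_2\big]=\sqrt{n/5}\,\{\psi(F+\varepsilon_1,F)-\psi(F+\varepsilon_2,F)\}+O_{L^2}(n^{-1/2}).$$
By exchangeability and Jensen's inequality,
$$E\|\Pi Gv\|^2\ge\frac{n-1}2E\{(Gv)_1-(Gv)_2\}^2\gtrsim N^2.$$

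We apply Lemma A.1 twice, with $L_t=M_t^\top$ and
$$M_t=(\Pi G_tv)^\top\qquad\text{or}\qquad M_t=\Pi(G_t-EG_t)\Pi.$$
Both have mean zero, the first because $E[G]v$ is constant on each half. In both cases $EM_1^\top M_1$ vanishes on the kernel of $\Pi$ and is invariant under permutations within the halves. It is therefore a multiple of the identity on each of the two zero-sum subspaces. Its norm is at most its trace divided by $n-1$, which is $O(N)$. Since $N,T\to\infty$, the lemma gives
$$\|\Pi\hat C_kv\|^2=T^{-1}E\|\Pi Gv\|^2+o_p(\omega^2),\qquad\|\Pi(\hat C_k-E\hat C_k)\Pi\|=o_p(\omega).\tag{17}$$
Thus $\|\Pi\hat C_kv\|\gtrsim\omega$ with probability tending to one. The norm of the quadratic form $\hat C_k$ on $\beta^\perp$ diverges, which proves (i).

Under the hypothesis of (ii), $\|\Pi\hat C_k\Pi\|=o_p(\omega)$ by (17). Also $v^\top\hat C_kv=O_p(\omega)$, because its mean is bounded and its variance is $O(N^2/T)$. If $\hat C_k$ is positive semidefinite, the Cauchy–Schwarz inequality gives
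$$\|\Pi\hat C_kv\|^2\le\|\Pi\hat C_k\Pi\|\;v^\top\hat C_kv.$$
The right side is $o_p(\omega^2)$, so this event has probability tending to zero. $\square$

### Proof of Proposition 3.1

By (10), $\|U\|=O_p(1)$ and $\|U^2\|=o_p(1)$. As $(I+U)(I-U)=I-U^2$, the matrix $I+U$ is invertible with probability tending to one. Expanding the product and using (10) gives, in operator norm,
$$(I+U)H(I+U)^\top=I-UU^\top+o_p(1)=I-Q+o_p(1).$$
Sylvester's law of inertia proves the first assertion. It also follows that
$$H^{-1}=(I+U^\top)(I-Q)^{-1}(I+U)+o_p(1).$$

For a deterministic vector $y$, (11) gives $E\|Uy\|^2\lesssim\gamma\|y\|^2$, and $\gamma\to0$. Apply this to $a$ and to $x=(I-Q)^{-1}a$. Then $H^{-1}a=x+U^\top x+o_p(1)$, so
$$a^\top H^{-1}a=a^\top x+o_p(1),\qquad\|H^{-1}a\|^2=x^\top(I+Q)x+o_p(1).$$
The last quantity stays away from zero because $Q$ is bounded. The efficiency equals $(a^\top H^{-1}a)^2/\|H^{-1}a\|^2$, which gives (9). $\square$
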